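\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,bm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}\newcommand{\bg}{\mathbf{g}}
\newcommand{\bn}{\mathbf{n}}\newcommand{\bff}{\mathbf{f}}
\newcommand{\bY}{\mathbf{Y}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bV}{\mathbf{V}}
\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\bL}{\mathbf{L}}\newcommand{\bo}{\mathbf{0}}
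\newcommand{\bmu}{\bm{\mu}}\newcommand{\bphi}{\bm{\phi}}
\allowdisplaybreaks

\begin{document}

\title[Stokes boundary control with a convex constraint]
{Stokes Dirichlet boundary control with a general convex constraint: uniform energy estimates and examples of first order $L^2$ convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the two level finite element method of Gudi and Sau for energy space Dirichlet control of Stokes flow in a square, with the box constraint replaced by an arbitrary closed convex set $K\ni\bo$. For all $\bL^2$ data, the energy error of the control is $O(h|\log h|)$. It is $O(h)$ if the adjoint traction lies in $\bH^{1/2}_{00}$. The constants do not depend on $K$, and nothing is assumed about the regularity of the control or its contact set. The proof rests on an error estimate for vector Signorini problems that holds in two and three dimensions. We then show that passing to the $L^2$ norm may gain nothing, even for a $C^\infty$ adjoint traction. There are convex sets of class $C^{1,\alpha}$, for every $\alpha<1$, for which the $L^2$ errors of the velocity and the control are exactly of order $h$ on every open subdomain. This holds on all shape-regular meshes whose nodes on the control boundary are equispaced, with a dyadic spacing comparable to $h$. On such meshes, no $L^2$ rate better than $o(h)$ holds for all convex sets of class $C^2$.
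\end{abstract}

\maketitle

\section{Introduction}

We study the finite element approximation of the boundary control problem
\begin{equation}\label{cost}
\min\ J(\bu,\by)=\frac12\norm{\bu-\bu_d}_{0,\Omega}^2+\frac\rho2\norm{\nabla\by}_{0,\Omega}^2
\end{equation}
subject to
\begin{equation}\label{stokes}
\begin{gathered}
-\Delta\bu+\nabla p=\bff,\qquad \nabla\cdot\bu=0\quad\text{in }\Omega,\\
\bu=\by\ \text{ on }\Gamma_C,\qquad \bu=\bo\ \text{ on }\Gamma_D,\qquad
\partial_{\bn}\bu-p\bn=\bo\ \text{ on }\Gamma_N,
\end{gathered}
\end{equation}
and to the constraint
\begin{equation}\label{constraint}
\by\in K\quad\text{a.e. on }\Gamma_C .
\end{equation}
Here $\Omega$ is the unit square, $\Gamma_C$ is one of its sides, $\rho>0$, and $K\subset\R^2$ is a closed convex set containing the origin.

Gudi and Sau \cite{GS} introduced this problem with $K$ a box. Their outflow condition removes the zero flux restriction, so that the control is a velocity vector with two free components. It is then natural to impose a speed limit (a disc), a range of injection angles (a sector), or some other convex restriction. This raises the question considered here: \emph{how do the convergence rates depend on the shape of $K$?}

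Energy space regularization of Dirichlet control was studied for the Poisson equation in \cite{OPS,CGN}, and for the Stokes equations in \cite{GMSZ}. In the constrained case the optimal control solves a Signorini problem with a contact stress $\bmu$. Suppose that $\by\in\bH^{3/2+\delta}(\Omega)$ with $0<\delta\le1/2$. Falk's argument \cite{Falk} and the Cauchy--Schwarz inequality give the energy order $\frac12+\frac\delta2\le\frac34$. To our knowledge, nothing better is known for a general convex set. Drouet and Hild \cite{DH} obtained the order $\frac12+\delta$ for a unilateral constraint, without assumptions on the contact set, and \cite{GS} adapts their argument to boxes. See \cite{BGK} for a nonconforming method for the scalar problem.

The argument of \cite{DH,GS} uses the fact that, in each component and at almost every boundary point, either the contact stress or the tangential derivative of the solution vanishes. When the control slides along a curved part of $\partial K$, both vectors are nonzero. The elementwise estimate on which the argument depends is then false (Remark \ref{rem:disc}).

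Error estimates in weaker norms are more delicate. For the scalar Signorini problem, trace and flux estimates are proved in \cite{SWW}. Christof and Haubner \cite{CH} obtain almost second order in $L^2$ for bounded loads, under assumptions on the contact sets. On the negative side, Christof and Meyer \cite{CM} give one-dimensional obstacle problems with $H^2$ solutions for which the $L^2$ order is less than two.

We show that the energy estimate is insensitive to $K$, whereas the shape of $K$ can destroy the entire Aubin--Nitsche gain. Let $\bg$ be the traction of the adjoint state on $\Gamma_C$.
\begin{enumerate}
\item For all $\bff,\bu_d\in\bL^2(\Omega)$, on shape-regular meshes, the method of \cite{GS} satisfies
\[
\norm{\nabla(\by-\by_h)}_{0,\Omega}+\norm{\bu-\bu_h}_{0,\Omega}\le Ch|\log h|
\]
with $C$ independent of $K$. The logarithm is absent if $\bg\in\bH^{1/2}_{00}(\Gamma_C)$ (Theorem \ref{thm:main}).
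\item For the vector Laplacian on a polygon or polyhedron, with the constraint \eqref{constraint} on one face and zero Dirichlet data elsewhere, the energy order is $\frac12+\delta$ for every $K$. This assumes that the solution is in $\bH^{3/2+\delta}$ and that the zero extension of $\bmu$ is in $\bH^\delta$ (Theorem \ref{thm:sig}).
\item Suppose that the nodes on $\Gamma_C$ are equispaced with spacing $2^{-k}\simeq h$. For each $\alpha<1$ there is a problem with $\partial K\in C^{1,\alpha}$ and $\bg\in C^\infty$ such that
\[
c_\omega h\le\norm{\bu-\bu_h}_{0,\omega}\le Ch
\]
for every nonempty open $\omega\subset\Omega$ and all small $h$. Among sets of class $C^2$, no prescribed rate faster than $h$ is valid (Theorem \ref{thm:lower}).
\end{enumerate}

For the upper bounds we do not separate contact from noncontact points. The sign of the contact stress lets us dominate the consistency error by symmetric second differences, and these are estimated globally by Plancherel's theorem. The examples come from Schwarz--Christoffel maps. In them the curvature of $\partial K$ resonates with the mesh, and the nodal constraint exerts a spurious tangential force of order $h$.

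Section \ref{sec:cont} treats the continuous problem and its regularity, and Section \ref{sec:disc} the discretization. The upper bounds are proved in Section \ref{sec:err}. Section \ref{sec:ex} constructs the examples and proves the lower bounds.

\section{Continuous Control Problem}\label{sec:cont}

\subsection{Notations}
Let $\Omega=(0,1)^2$. The bottom side is $\Gamma_C$, which we identify with $(0,1)$. The top side is $\Gamma_N$, and the vertical sides form $\Gamma_D$. Bold letters denote vector valued objects. We write $\norm{\cdot}_{s,D}$ for the $H^s(D)$ norm and omit $D$ when $D=\Omega$. The inner products of $\bL^2(\Omega)$ and $\bL^2(\Gamma_C)$ are $(\cdot,\cdot)$ and $\langle\cdot,\cdot\rangle$. Put $a(\bv,\bw)=(\nabla\bv,\nabla\bw)$, $b(\bv,q)=-(q,\nabla\cdot\bv)$, and
\begin{align*}
\bV&=\{\bv\in\bH^1(\Omega):\bv=\bo\text{ on }\Gamma_C\cup\Gamma_D\},\\
\bQ&=\{\bx\in\bH^1(\Omega):\bx=\bo\text{ on }\partial\Omega\setminus\Gamma_C\},\\
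\bQ_{ad}&=\{\bx\in\bQ:\bx\in K\text{ a.e. on }\Gamma_C\}.
\end{align*}
The trace space of $\bQ$ is $\bH^{1/2}_{00}(\Gamma_C)$. Let $\hat\bg_j$ be the coefficients of $\bg$ in the basis $\sqrt2\sin j\pi s$, and let $d(s)=s(1-s)$. Then
\begin{equation}\label{norm00}
\norm{\bg}_{00}^2:=\sum_{j\ge1}j|\hat\bg_j|^2\simeq\norm{\bg}_{1/2,\Gamma_C}^2+\int_0^1\frac{|\bg|^2}{d}\,ds .
\end{equation}
This norm is also equivalent to the $\bH^{1/2}(\R)$ norm of the zero extension.

In Sections \ref{sec:cont}--\ref{sec:err}, constants $C$ may depend on $\rho$, the domain, the Sobolev exponents and the shape regularity of the mesh. They never depend on $h$, $K$ or the data. We set $M_0=\norm{\bff}_0+\norm{\bu_d}_0$.

\subsection{The model problem}
The state $(\bu,p)\in(\by+\bV)\times L^2(\Omega)$ of a control $\by\in\bQ$ solves
\begin{equation}\label{state}
a(\bu,\bv)+b(\bv,p)=(\bff,\bv),\qquad b(\bu,q)=0\qquad\forall(\bv,q)\in\bV\times L^2(\Omega).
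\end{equation}
We write $\bu=\bu^0+S\by$, where $(\bu^0,p^0)$ is the state of the zero control and $S:\bQ\to\bH^1(\Omega)$ is linear and bounded. As in \cite{GS}, we use the estimate
\begin{equation}\label{H2}
\norm{\bu^0}_2+\norm{p^0}_1\le C\norm{\bff}_0 .
\end{equation}
It follows by localization from the $\bH^2\times H^1$ regularity at convex Dirichlet corners \cite{KO} and at right-angled Dirichlet--outflow corners \cite[Theorem A.1]{BK}.

For $\bg\in\bL^2(\Gamma_C)$, let $\bY(\bg)$ be the minimizer of
\[
E_{\bg}(\bx)=\frac\rho2\norm{\nabla\bx}_0^2-\langle\bg,\bx\rangle
\]
over $\bQ_{ad}$. Equivalently, $\bY=\bY(\bg)\in\bQ_{ad}$ solves the Signorini problem
\begin{equation}\label{sig}
\rho\,a(\bY,\bx-\bY)\ge\langle\bg,\bx-\bY\rangle\qquad\forall\bx\in\bQ_{ad}.
\end{equation}
The function $\bY$ is harmonic. If $\bY\in\bH^{3/2+\delta}(\Omega)$ for some $\delta>0$, the contact stress $\bmu=\rho\,\partial_{\bn}\bY-\bg$ satisfies
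\begin{gather}
\langle\bmu,\bx\rangle=\rho\,a(\bY,\bx)-\langle\bg,\bx\rangle\qquad\forall\bx\in\bQ,\label{green}\\
\bmu(s)\cdot(\xi-\bY(s))\ge0\qquad\text{for a.e. }s\in\Gamma_C\text{ and all }\xi\in K.\label{sign}
\end{gather}
The first relation is Green's formula. For the second, test \eqref{sig} with $\bY+\chi(\xi-\bY)$, where $0\le\chi\le1$ is a smooth cutoff vanishing near $\partial\Omega\setminus\Gamma_C$ and $\xi$ runs through a countable dense subset of $K$.

\begin{proposition}[\bf Continuous optimality system]\label{prop:opt}
Let $\by\in\bQ_{ad}$ have the velocity $\bu$. Define $(\bphi,r)\in\bV\times L^2(\Omega)$ by
\begin{equation}\label{adj}
a(\bv,\bphi)-b(\bv,r)=(\bu-\bu_d,\bv),\quad b(\bphi,q)=0\quad\forall(\bv,q)\in\bV\times L^2(\Omega),
\end{equation}
and put $\bg=\partial_{\bn}\bphi+r\bn$ on $\Gamma_C$. Then
\begin{equation}\label{gid}
(\bu-\bu_d,S\bx)=-\langle\bg,\bx\rangle\qquad\forall\bx\in\bQ,
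\end{equation}
and $\by$ is optimal if and only if $\by=\bY(\bg)$. There is exactly one optimal control, and for it
\begin{equation}\label{apriori}
\norm{\bu-\bu_d}_0+\norm{\bphi}_2+\norm{r}_1+\norm{\bg}_{1/2,\Gamma_C}\le CM_0 .
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{H2}, $(\bphi,r)\in\bH^2(\Omega)\times H^1(\Omega)$. Multiply $-\Delta\bphi-\nabla r=\bu-\bu_d$ by $S\bx$ and integrate by parts. Since $a(S\bx,\bphi)=0$ and $b(S\bx,r)=0$, this gives \eqref{gid}.

The reduced functional is continuous and strongly convex. It therefore has a unique minimizer over $\bQ_{ad}$, characterized by
\[
\rho\,a(\by,\bx-\by)+(\bu-\bu_d,S(\bx-\by))\ge0\qquad\forall\bx\in\bQ_{ad}.
\]
By \eqref{gid}, this is \eqref{sig}. Comparison with the zero control bounds $\norm{\bu-\bu_d}_0$, and \eqref{H2} gives the rest of \eqref{apriori}.
\end{proof}

The next proof uses the classical device of testing with a smoothing operator that preserves the admissible set; compare \cite{BS}.

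\begin{proposition}[\bf Regularity of the Signorini problem]\label{prop:reg}
If $\bg\in\bH^{1/2}_{00}(\Gamma_C)$, then $\bY=\bY(\bg)$ and its contact stress satisfy
$\norm{\bY}_2+\norm{\bmu}_{00}\le C\norm{\bg}_{00}$.
\end{proposition}

\begin{proof}
Separation of variables gives
\begin{equation}\label{series}
\bY=\sum_j\hat\bY_j\sqrt2\sin(j\pi x_1)\frac{\sinh j\pi(1-x_2)}{\sinh j\pi},\qquad
a(\bY,\bx)=\sum_j\Lambda_j\hat\bY_j\cdot\hat\bx_j
\end{equation}
for $\bx\in\bQ$, where $\Lambda_j=j\pi\coth j\pi\simeq j$. The Dirichlet heat kernel on $(0,1)$ is nonnegative and has mass at most one. Since $K$ is closed, convex and contains $\bo$, the function with coefficients $e^{-\pi^2j^2t}\hat\bY_j$ is the trace of an element of $\bQ_{ad}$ for every $t>0$. Insert this element in \eqref{sig} and put $m_j=1-e^{-\pi^2j^2t}$. We obtain
\[
\rho\sum_j\Lambda_jm_j|\hat\bY_j|^2\le\sum_jm_j\,\hat\bg_j\cdot\hat\bY_j .
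\]
By the Cauchy--Schwarz inequality,
\[
\rho^2\sum_j\Lambda_jm_j|\hat\bY_j|^2\le\sum_j\Lambda_j^{-1}m_j|\hat\bg_j|^2\le Ct\norm{\bg}_{00}^2 .
\]
Dividing by $t$ and letting $t\to0$ gives $\sum_jj^3|\hat\bY_j|^2\le C\norm{\bg}_{00}^2$. By \eqref{series}, this sum controls both $\norm{\bY}_2^2$ and $\norm{\partial_{\bn}\bY}_{00}^2$.
\end{proof}

\section{Discrete Control Problem}\label{sec:disc}

We use the discretization of \cite{GS}. Let $\mathcal T_H$ be a shape-regular triangulation, and let $\mathcal T_h$ be its refinement through the edge midpoints, with maximal diameter $h\le1/2$. The spaces $\bV_h\subset\bV$ and $\bQ_h\subset\bQ$ consist of the continuous piecewise linear functions on $\mathcal T_h$. The space $M_H$ consists of the piecewise constants on $\mathcal T_H$. The pair $(\bV_h,M_H)$ is uniformly inf-sup stable \cite[Section 3]{GS}. We denote the nodal basis functions by $\varphi_z$ and the Lagrange interpolant by $I_h$. By convexity,
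\[
\bQ_{ad}^h:=\bQ_h\cap\bQ_{ad}=\{\bx_h\in\bQ_h:\bx_h(z)\in K\text{ at all nodes }z\in\Gamma_C\}.
\]

The discrete state of $\bx_h\in\bQ_h$ is the Galerkin solution of \eqref{state} in $(\bx_h+\bV_h)\times M_H$. We write its velocity as $\bu_h^0+S_h\bx_h$. Strong convexity gives the following statement.

\begin{proposition}[\bf Discrete optimality system]
The discrete problem has a unique optimal control $\by_h\in\bQ_{ad}^h$. Its discrete state $(\bu_h,p_H)$ satisfies
\begin{equation}\label{dvi}
\rho\,a(\by_h,\bx_h-\by_h)+(\bu_h-\bu_d,S_h(\bx_h-\by_h))\ge0\qquad\forall\bx_h\in\bQ_{ad}^h .
\end{equation}
\end{proposition}

The discrete adjoint state $(\bphi_h,r_H)\in\bV_h\times M_H$ is the Galerkin solution of \eqref{adj} with $\bu_h$ in place of $\bu$.

We recall the standard estimates for the Stokes discretization \cite{EG}. Let
\[
\mathcal A_h(\bv,q)=\inf\big(\norm{\bv-\bv_h}_1+\norm{q-q_H}_0\big),
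\]
where $\bv_h$ runs through all continuous piecewise linear functions and $q_H$ through $M_H$. If $(\bv,q)$ and $(\bv_h,q_H)$ are the exact and discrete states of the \emph{same} control $\bx_h\in\bQ_h$, then
\begin{equation}\label{cea}
h^{-1}\norm{\bv-\bv_h}_0+\norm{\bv-\bv_h}_1+\norm{q-q_H}_0\le C\mathcal A_h(\bv,q).
\end{equation}
Indeed, the Dirichlet data are discrete, so the Scott--Zhang projection preserves them and $\bv-\bv_h\in\bV$. Quasi-optimality and the duality argument based on \eqref{H2} therefore apply. In particular,
\begin{gather}
\norm{\bu^0-\bu_h^0}_0\le Ch\norm{\bff}_0,\qquad\norm{(S-S_h)\bx_h}_0\le Ch\norm{\nabla\bx_h}_0,\label{Oh}\\
\norm{(S-S_h)\bx_h}_0=o(h)\quad\text{if $\bx_h$ converges strongly in $\bQ$ as $h\to0$.}\label{oh}
\end{gather}

Finally, let $\bY_h(\bg)$ be the minimizer of $E_{\bg}$ over $\bQ_{ad}^h$. Then $\bY_h(\bo)=\bo$. Adding the variational inequalities for two data $\bg,\bg'$ and using \eqref{norm00}, we get
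\begin{equation}\label{lip}
\norm{\nabla(\bY(\bg)-\bY(\bg'))}_0+\norm{\nabla(\bY_h(\bg)-\bY_h(\bg'))}_0\le C\norm{d^{1/2}(\bg-\bg')}_{0,\Gamma_C}.
\end{equation}

\section{Error Analysis}\label{sec:err}

We first reduce the analysis to the Signorini problem. Let $\by$ be the optimal control and $\bg$ its adjoint traction. By \eqref{gid}, every $\bv_h\in\bQ_h$ satisfies
\begin{equation}\label{key}
\langle\bg,\bv_h\rangle+(\bu_h-\bu_d,S_h\bv_h)=(\bu_h-\bu,S_h\bv_h)-(\bu-\bu_d,(S-S_h)\bv_h).
\end{equation}

\begin{theorem}[\bf Reduction to the Signorini problem]\label{thm:red}
There holds
\[
\norm{\nabla(\by-\by_h)}_0+\norm{\bu-\bu_h}_0\le C\big(hM_0+\norm{\nabla(\bY(\bg)-\bY_h(\bg))}_0\big).
\]
\end{theorem}

\begin{proof}
Put $\bY_h=\bY_h(\bg)$ and $\bv_h=\bY_h-\by_h$. Then $\bu_h-\bu=\mathbf R-S_h\bv_h$, where
\[
\mathbf R=(\bu_h^0-\bu^0)+(S_h-S)\bY_h+S(\bY_h-\by).
\]
By \eqref{apriori} and \eqref{lip}, $\norm{\nabla\bY_h}_0\le CM_0$. Hence \eqref{Oh} gives
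$\norm{\mathbf R}_0\le C(hM_0+\norm{\nabla(\by-\bY_h)}_0)$.

The variational inequality for $\bY_h$ gives $\rho\,a(\bY_h,\bv_h)\le\langle\bg,\bv_h\rangle$. Combining this with \eqref{dvi} for $\bx_h=\bY_h$, we see that $\rho\norm{\nabla\bv_h}_0^2$ is at most the left side of \eqref{key}. Therefore
\[
\rho\norm{\nabla\bv_h}_0^2+\norm{S_h\bv_h}_0^2\le\norm{\mathbf R}_0\norm{S_h\bv_h}_0+ChM_0\norm{\nabla\bv_h}_0 .
\]
Young's inequality and the triangle inequality finish the proof.
\end{proof}

The next two results do not need the square. Let $D\subset\R^{N+1}$, $N\in\{1,2\}$, be a bounded Lipschitz polytope with a shape-regular simplicial mesh of size $h\le1/2$. Let $G$ be an open face of $D$, which we assume to be a Lipschitz domain in the hyperplane $\R^N\times\{0\}\cong\R^N$. Let $K\subset\R^m$ be closed and convex with $\bo\in K$. Define $\bQ$, $\bQ_{ad}$, $\bQ_{ad}^h$, $\bY(\bg)$ and $\bY_h(\bg)$ with $(D,G)$ in place of $(\Omega,\Gamma_C)$. For $\bY=\bY(\bg)$ and some $0<\delta\le1/2$, we assume
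\begin{equation}\label{hyp}
\bY\in\bH^{3/2+\delta}(D),\qquad\tilde\bmu\in\bH^\delta(\R^N),
\end{equation}
where $\tilde\bmu$ is the zero extension of $\bmu$. Then $\bY$ is continuous, and \eqref{green} and \eqref{sign} hold as before. For $\delta<1/2$ the second condition in \eqref{hyp} is equivalent to $\bmu\in\bH^\delta(G)$. For $\delta=1/2$ it means $\bmu\in\bH^{1/2}_{00}(G)$, which is slightly more than \cite{DH} needs for a unilateral constraint.

Our comparison function is built from symmetric local averages, as in the positivity preserving interpolation of Chen and Nochetto \cite{CN}.

\begin{lemma}[\bf Estimate of the boundary term]\label{lem:bdry}
Under \eqref{hyp}, there is $\bx_h\in\bQ_{ad}^h$ such that
\begin{align*}
\norm{\bY-\bx_h}_{1,D}&\le Ch^{1/2+\delta}\norm{\bY}_{3/2+\delta,D},\\
\int_G\bmu\cdot(\bx_h-\bY)&\le Ch^{1+2\delta}\norm{\tilde\bmu}_{\delta,\R^N}\norm{\bY}_{3/2+\delta,D}.
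\end{align*}
\end{lemma}

\begin{proof}
Put $\tau=3/2+\delta$, $A=\norm{\bY}_{\tau,D}$ and $B=\norm{\tilde\bmu}_{\delta,\R^N}$. Extend $\bY$ to $\R^{N+1}$ with $\bH^\tau$ norm at most $CA$. Its trace on the hyperplane satisfies $\norm{\bY}_{1+\delta,\R^N}\le CA$.

\emph{Construction of $\bx_h$.} Let $\eta\ge0$ be a smooth even function on $\R^N$, supported in the unit ball, with integral one. Define the tangential average
\[
\bY^*(x)=\int_{\R^N}\eta(t)\,\bY(x+h(t,0))\,dt .
\]
Let $\varrho(x)=\dist(x,\partial D\setminus G)$. Choose a smooth $\chi$ with values in $[0,1]$ such that $\chi=0$ where $\varrho\le h$, $\chi=1$ where $\varrho\ge2h$, and $|\nabla^j\chi|\le Ch^{-j}$ for $j=1,2$. Set
\[
\bX=\bY+\chi(\bY^*-\bY),\qquad\bx_h=I_h\bX .
\]
If $s\in G$ and $\chi(s)\ne0$, then $\bY^*(s)$ is an average of values of $\bY$ on $G$. Thus $\bX\in K$ on $G$. Also $\bX=\bo$ on $\partial D\setminus G$, so $\bx_h\in\bQ_{ad}^h$.

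Since $\eta$ is even, $|\hat\eta(\xi)-1|\le C\min\{1,|\xi|^2\}$. It follows that
\[
\norm{\bY^*-\bY}_{\nu,\R^{N+1}}\le Ch^{\tau-\nu}A\qquad(0\le\nu\le\tau).
\]
By scaling, $\norm{\chi v}_\nu\le C(\norm{v}_\nu+h^{-\nu}\norm{v}_0)$ on $\R^{N+1}$ for $0\le\nu\le2$. Hence $\bX-\bY$ obeys the same bounds, and in particular $\norm{\bX}_{\tau,D}\le CA$. The interpolation estimate now gives $\norm{\bY-\bx_h}_{\nu,D}\le Ch^{\tau-\nu}A$ for $\nu=0,1$. This proves the first claim. By the multiplicative trace inequality, it also gives
\begin{equation}\label{L2G}
\norm{\bY-\bx_h}_{0,G}\le Ch^{1+\delta}A .
\end{equation}

\emph{The strip along $\partial G$.} The set $\Sigma=\{s\in G:\varrho(s)<3h\}$ lies within distance $Ch$ of $\partial G$. The Hardy inequality $\int_G|\bmu|^2\dist(\cdot,\partial G)^{-2\delta}\le CB^2$ gives
\begin{equation}\label{hardy}
\norm{\bmu}_{0,\Sigma}\le Ch^\delta B .
\end{equation}
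By \eqref{L2G}, the integral over $\Sigma$ is at most $Ch^{1+2\delta}AB$.

\emph{The rest of $G$.} Let $s\in G\setminus\Sigma$. Then $\chi(z)=1$ at every node with $\varphi_z(s)\ne0$. Consequently
\begin{gather*}
\bx_h(s)-\bY(s)=\int_{|t|\le2h}k(s,t)\big(\bY(s+t)-\bY(s)\big)\,dt,\\
k(s,t)=h^{-N}\sum_z\varphi_z(s)\,\eta\Big(\frac{s+t-z}{h}\Big).
\end{gather*}
For $|t|\le2h$ we have $s+t\in G$, so $\bmu(s)\cdot(\bY(s+t)-\bY(s))\ge0$ by \eqref{sign}. After multiplying by $\bmu(s)$, we may therefore replace $k$ by its upper bound $Ch^{-N}$, which is even in $t$. With $\Delta_t^2\bY(s)=\bY(s+t)-2\bY(s)+\bY(s-t)$, this yields
\begin{equation}\label{dom}
\bmu(s)\cdot(\bx_h(s)-\bY(s))\le Ch^{-N}\int_{|t|\le2h}\bmu(s)\cdot\Delta_t^2\bY(s)\,dt .
\end{equation}
The symbol of $\Delta_t^2$ is $-4\sin^2(t\cdot\xi/2)$. Its modulus is at most $4(|t||\xi|)^\beta$ for every $\beta\in[0,2]$. Plancherel's theorem with $\beta=1+2\delta$ and $\beta=1+\delta$ gives
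\[
\Big|\int_{\R^N}\tilde\bmu\cdot\Delta_t^2\bY\Big|\le C|t|^{1+2\delta}AB,\qquad
\norm{\Delta_t^2\bY}_{0,\R^N}\le C|t|^{1+\delta}A .
\]
Together with \eqref{hardy}, these bounds show that, for $|t|\le2h$,
\[
\int_{G\setminus\Sigma}\bmu\cdot\Delta_t^2\bY
=\int_{\R^N}\tilde\bmu\cdot\Delta_t^2\bY-\int_\Sigma\bmu\cdot\Delta_t^2\bY\le Ch^{1+2\delta}AB .
\]
Integrating \eqref{dom} over $G\setminus\Sigma$ proves the second claim.
\end{proof}

\begin{theorem}[\bf Energy error estimate for the Signorini problem]\label{thm:sig}
Under \eqref{hyp}, with $C$ independent of $K$,
\[
\norm{\nabla(\bY(\bg)-\bY_h(\bg))}_{0,D}\le Ch^{1/2+\delta}\big(\norm{\bY}_{3/2+\delta,D}+\norm{\tilde\bmu}_{\delta,\R^N}\big).
\]
\end{theorem}

\begin{proof}
By \eqref{green},
\[
E_{\bg}(\bx)-E_{\bg}(\bY)=\frac\rho2\norm{\nabla(\bx-\bY)}_{0,D}^2+\int_G\bmu\cdot(\bx-\bY),
\]
and the last term is nonnegative for $\bx\in\bQ_{ad}$. Now use $E_{\bg}(\bY_h(\bg))\le E_{\bg}(\bx_h)$ with $\bx_h$ from Lemma \ref{lem:bdry}.
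\end{proof}

We return to the control problem on the square.

\begin{theorem}[\bf Energy error of the control and $L^2$ error of the velocity]\label{thm:main}
Let $K\subset\R^2$ be closed and convex with $\bo\in K$, and let $\bff,\bu_d\in\bL^2(\Omega)$. Then
\begin{equation}\label{mainlog}
\norm{\nabla(\by-\by_h)}_0+\norm{\bu-\bu_h}_0\le Ch|\log h|\,M_0 .
\end{equation}
If the adjoint traction $\bg$ belongs to $\bH^{1/2}_{00}(\Gamma_C)$, then
\begin{equation}\label{mainh}
\norm{\nabla(\by-\by_h)}_0+\norm{\bu-\bu_h}_0\le Ch\,(M_0+\norm{\bg}_{00}).
\end{equation}
The constants depend only on $\rho$ and the shape regularity.
\end{theorem}

\begin{proof}
Proposition \ref{prop:reg} and Theorem \ref{thm:sig} with $\delta=1/2$ give
\begin{equation}\label{sigh}
\norm{\nabla(\bY(\bg')-\bY_h(\bg'))}_0\le Ch\norm{\bg'}_{00}\qquad\forall\bg'\in\bH^{1/2}_{00}(\Gamma_C).
\end{equation}
With Theorem \ref{thm:red}, this proves \eqref{mainh}.

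In general we only know that $\norm{\bg}_{1/2,\Gamma_C}\le CM_0$. We split the datum, as in nonlinear interpolation \cite{Tartar}. The Sobolev inequality $\norm{\bg}_{L^q}\le C\sqrt q\,\norm{\bg}_{1/2,\Gamma_C}$ and H\"older's inequality with $q=2+|\log t|$ give
\begin{equation}\label{layer}
\int_{\{d<t\}}|\bg|^2\le Ct|\log t|\,M_0^2\qquad(0<t\le1/2).
\end{equation}
Put $\chi=\min\{1,d/h\}$ and $\bg'=\chi\bg$. Treating $d(s)\le2h$ and $d(s)>2h$ separately, we find
\[
\frac{\chi(s)^2}{d(s)}+\int_0^1\frac{|\chi(s)-\chi(t)|^2}{|s-t|^2}\,dt\le\frac{C}{d(s)+h}.
\]
Use \eqref{norm00} and sum \eqref{layer} over dyadic layers to obtain
\[
\norm{\bg'}_{00}^2\le CM_0^2+C\int_0^1\frac{|\bg|^2}{d+h}\le C|\log h|^2M_0^2 .
\]
By \eqref{layer}, also $\norm{d^{1/2}(\bg-\bg')}_{0,\Gamma_C}\le Ch|\log h|^{1/2}M_0$. Now \eqref{mainlog} follows from \eqref{lip}, \eqref{sigh} and Theorem \ref{thm:red}.
\end{proof}

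\begin{theorem}[\bf Error estimates of the state and the adjoint state]\label{thm:rest}
Under the assumptions of Theorem \ref{thm:main},
\begin{align*}
\norm{\bu-\bu_h}_1+\norm{p-p_H}_0&\le C\mathcal A_h(\bu,p)+Ch|\log h|\,M_0,\\
\norm{\bphi-\bphi_h}_1+\norm{r-r_H}_0&\le Ch|\log h|\,M_0 .
\end{align*}
If $\bg\in\bH^{1/2}_{00}(\Gamma_C)$, then $|\log h|M_0$ may be replaced by $M_0+\norm{\bg}_{00}$.
\end{theorem}

\begin{proof}
The exact state of $\by_h$ differs from $(\bu,p)$ by at most $C\norm{\nabla(\by-\by_h)}_0$ in $\bH^1\times L^2$. Applying \eqref{cea} to it and using Theorem \ref{thm:main} gives the first bound. The Galerkin approximation of \eqref{adj} has error at most $ChM_0$ by \eqref{apriori}. By discrete stability, it differs from $(\bphi_h,r_H)$ by at most $C\norm{\bu-\bu_h}_0$. This gives the second bound.
\end{proof}

\begin{remark}\label{rem:disc}
For a box and $\delta=1/2$, the proof of \cite[Lemma 4.2]{GS} sums, over the boundary edges $e$, the estimate
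\[
\int_e\bmu\cdot(I_h\by-\by)\le C|e|^2\big(|\bmu|_{1/2,e}^2+|\by'|_{1/2,e}^2\big).
\]
This estimate is false for the unit disc. The functions $\by(s)=(\cos s,\sin s)$ and $\bmu=-\by$ satisfy \eqref{sign}. The left side is asymptotic to $|e|^3/12$, while the right side is $O(|e|^4)$.
\end{remark}

\section{Examples with Known Exact Solutions}\label{sec:ex}

Theorem \ref{thm:main} bounds the $L^2$ error of the velocity only by the energy rate. We now prove that the order one cannot be raised. Throughout this section $\bff=\bo$, and we fix a sequence of uniformly shape-regular meshes, indexed by $k$, such that
\begin{equation}\label{mesh}
\text{the nodes on $\overline\Gamma_C$ are the multiples of $\ell=2^{-k}$,}\qquad h\le C\ell .
\end{equation}
The usual uniform triangulations of the square have this property. For a nonempty open set $\omega\subset\Omega$, put
\[
\mathcal E_h(\omega)=\min\big\{\norm{\bu-\bu_h}_{0,\omega},\ \norm{\by-\by_h}_{0,\omega}\big\}.
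\]

\begin{theorem}[\bf Lower bounds for the $L^2$ errors]\label{thm:lower}
Assume \eqref{mesh}.
\begin{enumerate}
\item[(i)] For every $\alpha\in(1/2,1)$ there are a closed convex set $K$ with $C^{1,\alpha}$ boundary and a target $\bu_d\in\bL^2(\Omega)$, both independent of the meshes, such that
\[
\liminf_{k\to\infty}h^{-1}\mathcal E_h(\omega)>0\qquad\text{for every nonempty open }\omega\subset\Omega .
\]
\item[(ii)] Given $\omega$ and positive numbers $\varepsilon_k\to0$, there are a closed convex set $K$ with $C^2$ boundary and a target $\bu_d\in\bL^2(\Omega)$ such that $\mathcal E_h(\omega)>\varepsilon_kh$ for infinitely many $k$.
\end{enumerate}
In both cases $\bo$ is interior to $K$, $\by\in\bH^2(\Omega)$, $\bu-\bu_d\in\bL^\infty(\Omega)$, and $\bg\in C^\infty(\overline\Gamma_C)^2$ vanishes at the endpoints. In particular, the upper bound \eqref{mainh} holds.
\end{theorem}

\subsection{A family of exact solutions}
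Fix $\alpha\in(1/2,1)$. Let $\mathcal M$ be the set of nonnegative measures $\sigma$ supported in $[\frac14,\frac12]$ such that
\begin{equation}\label{frost}
\sigma(\R)\le\tfrac14,\qquad\sigma(I)\le4|I|^\alpha\quad\text{for all intervals }I .
\end{equation}
All bounds in the following construction are uniform in $\sigma\in\mathcal M$. We identify $\R^2$ with $\mathbb C$; the dot remains the real scalar product.

\begin{example}\label{ex}
Let $\sigma\in\mathcal M$.

\emph{The constraint set.} On the upper half-plane define the Schwarz--Christoffel map
\[
F(\zeta)=i+\int_0^\zeta e^{L(\zeta')}\,d\zeta',\qquad L(\zeta)=\int\log(\zeta-s)\,d\sigma(s).
\]
By \eqref{frost}, $|L'(\zeta)|\le C(\operatorname{Im}\zeta)^{\alpha-1}$. So $L$ is bounded in $C^\alpha$ on bounded subsets of the closed half-plane. Also $F$ extends analytically across $\R\setminus[\frac14,\frac12]$. On the real axis,
\[
F'=|F'|e^{i\vartheta},\qquad\vartheta(s)=\pi\sigma((s,\infty))\in[0,\tfrac\pi4],\qquad|F'|\ge c>0 .
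\]
The last bound holds because $\operatorname{Re}L$ is bounded on $[-1,2]$ and nonnegative outside it. Write $F|_\R=F_1+iF_2$. Then $F_1'\ge c/\sqrt2$, and we may define
\[
\psi=F_2\circ F_1^{-1},\qquad K=\{\xi\in\R^2:\xi_2\le\psi(\xi_1)\}.
\]
The derivative $\psi'=\tan(\vartheta\circ F_1^{-1})$ is nonincreasing and of class $C^\alpha$, and $\psi(0)=1$. Thus $K$ is a convex set of class $C^{1,\alpha}$ with $\bo$ in its interior. At the boundary point $F(s)$, its unit tangent is $e^{i\vartheta(s)}$ and its inner unit normal is $-ie^{i\vartheta(s)}$. If $\sigma$ has a continuous density on $\R$, then $\psi\in C^2$.

\emph{The control.} Fix $\chi_1,\chi_2,\chi_3\in C_c^\infty(0,1)$ with values in $[0,1]$, such that $\chi_1=1$ near $[\frac14,\frac12]$ and $\chi_{j+1}=1$ near $\operatorname{supp}\chi_j$. Let $\by\in\bQ$ be the harmonic function with trace $\chi_3F$. Then $\by\in\bQ_{ad}$. The trace has compact support and is bounded in $C^{1,\alpha}$, hence in $\bH^{3/2}(\R)$. So $\norm{\by}_2\le C$ by \eqref{series}. On $\Gamma_C$ put
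\[
\lambda=\rho\chi_1|F'|,\qquad\bmu=-i\lambda e^{i\vartheta},\qquad\bg=\rho\,\partial_{\bn}\by-\bmu .
\]
Where $\bmu\ne\bo$, we have $\by=F$ and $\bmu$ is an inner normal of $K$ at $\by$. So \eqref{green} and \eqref{sign} hold, and $\by=\bY(\bg)$.

Near the segment $[\frac14,\frac12]$, the harmonic function $\by-F$ has zero trace and is therefore smooth up to $\Gamma_C$. Since $\partial_{\bn}F=-iF'$, we have $\bg=\rho\,\partial_{\bn}(\by-F)$ there. Away from this segment, $\bmu$ and the trace of $\by$ are smooth. Near the corners $\bmu=\bo$, and $\by$ extends harmonically by odd reflection in both variables. Hence $\bg=(g_1,g_2)$ is bounded in $C^j([0,1])^2$ for every $j$, and $\bg(0)=\bg(1)=\bo$.

\emph{The target.} Fix $\chi_0\in C_c^\infty(-1,1)$ with $\chi_0=1$ near $0$. Define
\[
\Psi=-\tfrac12x_2^2\,g_1(x_1)\,\chi_0\Big(\frac{x_2}{d(x_1)}\Big),\qquad
\bphi=(\partial_2\Psi,-\partial_1\Psi),\qquad r=-g_2(x_1)\chi_0(x_2).
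\]
We have $|g_1|\le Cd$, and $x_2\le d(x_1)$ on the support of $\Psi$. Thus $|\nabla^j\Psi|\le Cd(x_1)^{3-j}$ for $j\le3$. It follows that $\bphi\in\bV\cap W^{2,\infty}(\Omega)^2$, and $\bphi$ is divergence free. Both $\bphi$ and $r$ vanish near $\Gamma_N$, and $\partial_{\bn}\bphi+r\bn=\bg$ on $\Gamma_C$. Set
\[
\bu=S\by,\qquad\bu_d=\bu+\Delta\bphi+\nabla r .
\]
Then $(\bphi,r)$ solves \eqref{adj}, so $\by$ is the optimal control by Proposition \ref{prop:opt}. Moreover $M_0+\norm{\bg}_{00}\le C$, and the properties listed at the end of Theorem \ref{thm:lower} hold.
\end{example}

\subsection{Resonance with the mesh}
We denote the fractional part of $t$ by $\{t\}$.

\begin{lemma}\label{lem:res}
Let $\sigma_k\in\mathcal M$, and let $\lambda_k$ be the corresponding function $\lambda$. Suppose that
\begin{gather}
\sigma_k\big(\{s:\dist(s,\ell\mathbb Z)\le\varepsilon\ell\}\big)\le8\varepsilon^\alpha\qquad(0<\varepsilon<\tfrac12),\label{gap}\\
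\liminf_{k\to\infty}|B_k|>0,\qquad B_k:=\int\lambda_k(s)\Big(\Big\{\frac s\ell\Big\}-\frac12\Big)\,d\sigma_k(s).\label{bias}
\end{gather}
If Example \ref{ex} with $\sigma=\sigma_k$ is discretized on the $k$th mesh, then $\liminf_kh^{-1}\mathcal E_h(\omega)>0$ for every nonempty open $\omega\subset\Omega$.
\end{lemma}

\begin{proof}
We suppress the index $k$ on the objects of Example \ref{ex}. Suppose that $\mathcal E_h(\omega)=o(h)$ along a subsequence. We pass to further subsequences without comment.

\emph{Step 1: the rescaled error tends weakly to zero.} By \eqref{mainh}, $\bw_h=(\by_h-\by)/h$ is bounded in $\bQ$, so we may assume that $\bw_h\rightharpoonup\bw$. Since $\norm{\by}_2\le C$, we may also assume that $\by$, and hence $\by_h$, converges strongly in $\bQ$. By \eqref{oh} and Rellich's theorem,
\[
h^{-1}(\bu_h-\bu)=S\bw_h+h^{-1}(S_h-S)\by_h\to S\bw\quad\text{in }\bL^2(\Omega).
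\]
Thus $\bw$ or $S\bw$ vanishes on $\omega$.

The operator $S_h$ annihilates functions with zero trace. So \eqref{dvi} and the harmonicity of $\by$ give $a(\bw_h,I_h\bv)=0$ for $\bv\in C_c^\infty(\Omega)^2$, and $\bw$ is harmonic. The Stokes velocity $S\bw$ is biharmonic. Both functions are therefore analytic in $\Omega$, and one of them vanishes identically. They have the same trace on $\Gamma_C$, so $\bw=\bo$ in either case. We conclude that
\begin{equation}\label{weak0}
h^{-1}(\by_h-\by)\rightharpoonup\bo\ \text{ in }\bQ,\qquad\norm{\bu-\bu_h}_0=o(h).
\end{equation}

\emph{Step 2: the nodal tangents hardly change.} In the rest of the proof, $z$ runs through the nodes in $\operatorname{supp}\chi_2\subset\Gamma_C$. At these nodes $\by(z)=F(z)$. Define $\tilde z$ by requiring that $F(\tilde z)$ and $\by_h(z)$ have the same first component. We claim that
\begin{equation}\label{Theta}
\Theta_h:=\sum_z|\vartheta(\tilde z)-\vartheta(z)|\to0 .
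\end{equation}

Let $\bW$ be the trace of $(\by_h-I_h\by)/\ell$, extended by zero to $\R$. By \eqref{weak0} and the interpolation estimate, $(\by_h-I_h\by)/\ell$ is bounded in $\bQ$ and tends to zero in $\bL^2(\Omega)$. So $\bW\rightharpoonup\bo$ in $\bH^{1/2}(\R)$, and $\norm{\bW}_{1/4,\R}\to0$ by compactness. We use the trace inequality
\begin{equation}\label{trace}
\int|\bW(s+t)|^2\,d\sigma(s)\le C\norm{\bW}_{1/4,\R}^2\qquad(t\in\R).
\end{equation}
It is the dual form of
\[
\norm{v\sigma}_{-1/4,\R}^2\le C\iint\frac{|v(s)||v(s')|}{|s-s'|^{1/2}}\,d\sigma(s)\,d\sigma(s')\le C\int|v|^2\,d\sigma .
\]
The first inequality here is the pointwise bound for the Bessel kernel. The second is Schur's test, which applies by \eqref{frost} because $\alpha>1/2$.

Since $F_1'$ is bounded below, $|\tilde z-z|\le C_0\ell|\bW(z)|$. Hence
\[
\Theta_h\le\pi\sum_z\sigma\big(\{s:|s-z|\le C_0\ell|\bW(z)|\}\big).
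\]
Fix $\varepsilon\in(0,\frac12)$. The parts of these sets where $|s-z|\le\varepsilon\ell$ are disjoint, and their total mass is at most $8\varepsilon^\alpha$ by \eqref{gap}. On the remaining parts,
\[
1\le C\varepsilon^{-2}\frac{\ell^2|\bW(z)|^2}{\ell^2+|s-z|^2}.
\]
Moreover $\ell|\bW(z)|^2\le C\int_z^{z+\ell}|\bW|^2$, because $\bW$ is piecewise linear. Therefore, by \eqref{trace},
\begin{align*}
\Theta_h&\le C\varepsilon^\alpha+C\varepsilon^{-2}\int_\R\frac{\ell}{\ell^2+t^2}\int|\bW(s+t)|^2\,d\sigma(s)\,dt\\
&\le C\varepsilon^\alpha+C\varepsilon^{-2}\norm{\bW}_{1/4,\R}^2 .
\end{align*}
Letting $k\to\infty$ and then $\varepsilon\to0$ proves \eqref{Theta}.

\emph{Step 3: a tangential test function.} Let $\bv\in\bQ$ be the harmonic function with trace $\chi_2e^{i\vartheta}$. This trace is bounded in $C^\alpha$, so $\bv$ is bounded in $\bH^{1+\gamma}(\Omega)$ for $0<\gamma<\alpha-\frac12$. We may thus assume that $I_h\bv$ converges strongly in $\bQ$. Let $\bv_h\in\bQ_h$ take the value $\chi_2(z)e^{i\vartheta(\tilde z)}$ at the nodes $z$, and agree with $I_h\bv$ at all other nodes. In two dimensions $\norm{\nabla\varphi_z}_0\le C$, so $\norm{\nabla(\bv_h-I_h\bv)}_0\le C\Theta_h$. Hence $\bv_h$ also converges strongly in $\bQ$.

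Consider the gradient of the discrete reduced functional at $\by_h$ with respect to the nodal value at $z$. If $\by_h(z)$ is interior to $K$, this gradient vanishes. Otherwise $\by_h(z)=F(\tilde z)$, and the gradient is normal to the $C^1$ curve $\partial K$ at that point. In both cases it is orthogonal to $\bv_h(z)$. The gradient also vanishes at the interior nodes of $\Omega$, and $\bv_h$ vanishes at the remaining boundary nodes. Thus
\[
\rho\,a(\by_h,\bv_h)+(\bu_h-\bu_d,S_h\bv_h)=0 .
\]
Combining this with \eqref{green} and \eqref{key}, we obtain
\begin{equation}\label{force0}
\langle\bmu,\bv_h\rangle=\rho\,a(\by-\by_h,\bv_h)-(\bu_h-\bu,S_h\bv_h)+(\bu-\bu_d,(S-S_h)\bv_h)=o(h).
\end{equation}
The last step uses \eqref{weak0}, \eqref{oh} and the strong convergence of $\bv_h$.

\emph{Step 4: direct evaluation.} For large $k$, $\chi_2=1$ at every boundary node whose basis function meets the support of $\lambda$. Hence
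\[
\langle\bmu,\bv_h\rangle=\sum_z\int_0^1\varphi_z(s)\lambda(s)\sin\big(\vartheta(s)-\vartheta(\tilde z)\big)\,ds .
\]
For $|s-z|\le\ell$, the sine differs from $\vartheta(s)-\vartheta(z)$ by at most $|\vartheta(\tilde z)-\vartheta(z)|+C\ell^{3\alpha}$. By \eqref{Theta}, and since $3\alpha>1$,
\[
\langle\bmu,\bv_h\rangle=\int_0^1\lambda\,(\vartheta-I_h\vartheta)\,ds+o(\ell).
\]
Write $\vartheta=\pi\int H_t\,d\sigma(t)$, where $H_t$ is the indicator function of $(-\infty,t)$. The nodes are $\sigma$-null. If $t$ is not a node, then $H_t-I_hH_t$ is supported in the edge containing $t$, is bounded by one, and has integral $\ell(\{t/\ell\}-\frac12)$. As $\lambda$ is bounded in $C^\alpha$, it follows that
\[
\langle\bmu,\bv_h\rangle=\pi\ell B_k+o(\ell).
\]
In view of \eqref{bias} and \eqref{mesh}, this contradicts \eqref{force0}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(i) Put $\beta=1-2^{-\alpha}\in(0,\frac12)$. Let $\nu$ be the law of a number in $[0,1]$ whose binary digits are independent and equal to $1$ with probability $\beta$. A dyadic interval of length $2^{-j}$ has mass at most $(1-\beta)^j=2^{-j\alpha}$. Hence $\nu(I)\le4|I|^\alpha$ for every interval $I$. The restriction $\sigma$ of $\nu$ to $[\frac14,\frac12]$ has mass $\beta(1-\beta)<\frac14$, so $\sigma\in\mathcal M$.

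Under $\nu$, the variable $\{2^ks\}$ is independent of the first $k$ digits, has law $\nu$, and has mean $\beta$. With $\sigma_k=\sigma$, this gives \eqref{gap}. Since $\lambda$ is continuous, it also gives
\[
B_k\to\Big(\beta-\frac12\Big)\int\lambda\,d\sigma\ne0 .
\]
Lemma \ref{lem:res} now applies.

(ii) Let $\mathcal X$ be the set of continuous functions $\kappa:\R\to[0,1]$ supported in $[\frac14,\frac12]$. It is complete in the uniform metric. For $\kappa\in\mathcal X$, the measure $\sigma=\kappa\,ds$ belongs to $\mathcal M$, satisfies \eqref{gap}, and yields a set $K$ of class $C^2$.

On a fixed mesh, $\mathcal E_h(\omega)$ depends continuously on $\kappa$. Indeed, uniform convergence of $\kappa$ implies locally uniform convergence of $F$, $F'$ and $\psi$. By the uniform bounds in Example \ref{ex}, $\by$ then converges in $\bQ$, $\bg$ in $C^3$, and $\bu_d$ in $\bL^2(\Omega)$. The discrete control minimizes a strongly convex quadratic function in finite dimensions. The quadratic part is fixed, while the linear part and the convex admissible sets converge. So $\by_h$ and $\bu_h$ converge too. Consequently the sets
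\[
\mathcal X_n=\{\kappa\in\mathcal X:\mathcal E_h(\omega)\le\varepsilon_kh\text{ for all }k\ge n\}
\]
are closed.

We show that they have empty interior. Fix $\kappa\in\mathcal X$, a nonzero $\kappa_*\in\mathcal X$, and $t\in(0,\frac12)$. Put
\[
\kappa_k(s)=(1-2t)\kappa(s)+t\kappa_*(s)\big(1+\sin(2\pi s/\ell)\big).
\]
Then $\kappa_k\in\mathcal X$ and $\norm{\kappa_k-\kappa}_\infty\le2t$. The functions $\lambda_k$ are equicontinuous, uniformly bounded, and at least $c>0$ on $[\frac14,\frac12]$. Since
\[
\int_0^1\Big(\theta-\frac12\Big)\,d\theta=0,\qquad\int_0^1\Big(\theta-\frac12\Big)\sin2\pi\theta\,d\theta=-\frac1{2\pi},
\]
integration edge by edge gives
\[
B_k=-\frac{t}{2\pi}\int\lambda_k\kappa_*\,ds+o(1).
\]
So \eqref{bias} holds, and Lemma \ref{lem:res} shows that $\kappa_k\notin\mathcal X_n$ for large $k$. As $t$ is arbitrary, $\mathcal X_n$ is nowhere dense. By Baire's theorem, a dense set of $\kappa\in\mathcal X$ lies outside $\bigcup_n\mathcal X_n$. Each such $\kappa$ gives an example as claimed.
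\end{proof}

\begin{remark}
No improvement of the order is possible uniformly over polygonal constraints either. Take the problem from (i), and let $K_j\downarrow K$ be finite intersections of half-planes. The exact and discrete controls for $K_j$ are Hilbert space projections of fixed points onto decreasing closed convex sets. On each fixed mesh they therefore converge to the controls for $K$. Thus, for this one target $\bu_d$ and all large $k$, the supremum over $j$ of the $\bL^2$ velocity errors is at least $ch$. We make no claim about the exact $L^2$ order for a single fixed polygon or for the disc.
\end{remark}

\end{document}
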